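# Capacity Bounds for the Split-Step Fourier Channel That Are Uniform in the Block Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lossless, Nyquist-sampled split-step Fourier channel with $K$ segments and blocks of $L$ samples. The fiber parameters, the sampling interval and the noise power are fixed, and $K$ is large. Keykhosravi, Agrell and Durisi gave a capacity lower bound that saturates at $\frac12\log K+O(1)$ as the power grows. We show that, for $\mathrm{SNR}\ge K\ln^2K$, the rate $\frac12\log\min\{\mathrm{SNR},K^{8/5}\}-O(\sqrt{\log K})$ is achievable, uniformly in $L$. This raises the coefficient of $\log K$ in the saturation point from $1/2$ to $4/5$. We also derive two upper bounds, valid when the SNR lies between $K$ and a fixed power of $K$. The first shows that our lower bound is within $O(\sqrt{\log K})$ of the capacity for $K\ln^2K\le\mathrm{SNR}\le K^{8/5}$. The second shows that, for long blocks, the coefficient cannot exceed $1$.

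## I. Introduction

The capacity of an optical fiber with Kerr nonlinearity, dispersion and distributed amplifier noise is unknown. Without dispersion, the per-sample capacity grows as $\frac12\log\rho$, where $\rho$ is the signal-to-noise ratio (SNR) [5], [6]. With dispersion, the usual discrete model is the split-step Fourier (SSF) channel, which passes a block of $L$ samples through $K$ fiber segments. Its capacity $\mathcal C_K$ is at most $\log(1+\rho)$ [2].

Keykhosravi, Agrell and Durisi [1] used Gaussian inputs to obtain a lower bound that tends to $\frac12\log K+O(1)$ as $\rho\to\infty$. The constant in this limit is bounded below uniformly in $L$. Later work kept $L$ fixed and considered a variant of the model in which the noise enters during the nonlinear step. Yousefi [3] found the pre-log $1/(2L)$ for fixed $K$. Sefidgaran and Yousefi [4] achieved the pre-log $1/2$ for $\rho\le K^{3/2}$, and smaller pre-logs beyond. Optimized over the power, their bound is $\frac34\log K$ to leading order. To our knowledge, this is the best published growth in $K$.

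A fiber is used for far longer than its memory, so bounds should hold for arbitrarily long blocks. This is a real restriction. Dispersion couples samples at distance $d$ with strength of order $d^{-2}$. In a long block, many samples necessarily undergo nearly the same Kerr rotation modulo $2\pi$, and their interaction does not average out.

*Contributions:* Fix the noise power, the sampling interval and the fiber, with nonzero dispersion and nonlinearity. For large $K$, every $L$ and $\rho\ge K\ln^2K$, we prove (Theorem 1)
$$\mathcal C_K\ge\tfrac12\log\min\{\rho,K^{8/5}\}-O(\sqrt{\log K}).$$
For $K\le\rho\le K^\delta$ with $\delta$ fixed, we prove (Theorem 2)
$$\mathcal C_K\le\min\Big\{\tfrac12\log\rho+O(\log\log K),\ \ (1+o(1))\log K+\tfrac1{2L}\log(1+\rho/K^2)\Big\}.$$
All error terms are uniform in $L$.

Several ingredients come from elsewhere. Choosing intensities according to their nonlinear phase modulo $2\pi$ appears in the interference focusing of Ghozlan and Kramer [7]. We space these phases by a Behrend set [9], in the spirit of the unequal channel spacing of [8]. The channel then resembles a chain of kicked rotors [12], which we treat by classical averaging. Confining resonant motion with an almost conserved convex function is an idea from Nekhoroshev theory [10], and almost conserved quantities in long oscillator chains were constructed in [11]. The upper bounds use the entropy preservation observed in [2], a commutator argument of the kind used in hypocoercivity [14], and Herman's subharmonicity method [13].

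Section II defines the channel. Section III states the lemmas and derives the theorems from them. Section IV compares the bounds. Appendix A collects standard facts, and the remaining appendices prove the lemmas.

*Notation:* Samples are indexed modulo $L$, and $d_{lm}$ is the cyclic distance. We write $j=\sqrt{-1}$, $\lambda=\ln K$ and
$$\langle y\rangle_l=\sum_m(1+d_{lm})^{-2}|y_m|.$$
The letter $c$ denotes positive constants that may change from line to line. They never depend on $K$, $L$, $\rho$ or the input, and the same holds for the threshold above which $K$ is called large. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le e^{c\sqrt\lambda}\,Y$. Capacities and $\log$ are in bits. Entropies in the proofs are in nats.

## II. Channel Model

### A. Continuous-Time Model

With ideal distributed amplification, the field in a fiber of length $Z$ obeys
$$\partial_za+j\tfrac{\beta_2}{2}\partial_t^2a-j\gamma|a|^2a=n,$$
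where $n$ is Gaussian noise, $\beta_2\ne0$ and $\gamma>0$. Our results concern the discretization of this equation used in [1], which ignores spectral broadening.

### B. Discrete-Time Model

Let $\Delta_t$ be the sampling interval, $P$ the input power and $P_n$ the total noise variance per sample. Divide the field by $\sqrt{P_n}$ and set
$$\rho=P/P_n,\qquad g=\gamma ZP_n,\qquad \chi=\beta_2Z/(2\Delta_t^2).$$
The SSF channel maps $a_0\in\mathbb C^L$ to $a_K$ through
$$a_k=\mathsf U\,N(a_{k-1})+n_k,\qquad N(a)_l=a_le^{jg|a_l|^2/K},\qquad \mathsf U=e^{j\mathsf H/K}.\tag{1}$$
The $n_k\sim\mathcal{CN}(0,\mathsf I/K)$ are independent. The matrix $\mathsf H$ is circulant, with eigenvalue $\chi(2\pi/L)^2\min\{l,L-l\}^2$ on the $l$th Fourier mode. The capacity is
$$\mathcal C_K=\frac1L\sup\big\{I(a_0;a_K):\ \mathrm E\|a_0\|^2\le L\rho\big\}.$$
Throughout, $g>0$ and $\chi\neq0$ are fixed and $K$ is large.

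## III. Bounds on the Capacity of the SSF Channel

### A. Lower Bound

Let $\lambda^2/K\le p\le K^{-2/5}$, and put
$$x=\sqrt p,\qquad\eta=x\lambda^3,\qquad R=K^2.$$
We shall transmit with peak power $pK^2$. The constants below do not depend on $p$. Divide the samples into *arcs* of consecutive samples with lengths in $[R,2R)$, using a single arc if $L<2R$.

The first lemma supplies the Kerr rotations per segment.

**Lemma 1.** There is a set $\Omega\subset\big((0,1]\cap100\eta\mathbb Z\big)^L$ with $1/x\lesssim|\Omega|^{1/L}$ such that every $\omega\in\Omega$ has the following properties. Here $l\sim m$ means $\omega_l=\omega_m$.

1. If $n\not\sim o$, then $\omega_n+\omega_{n'}\ne2\omega_o$ for every $n'$.
2. If $l\sim m$ and $d_{lm}\le R$, then $l$ and $m$ lie in the same arc.
3. For every $l$,
$$\sum_{m\sim l,\ m\ne l}\frac1{d_{lm}^2}\lesssim p,\qquad\sum_{m\not\sim l}\frac1{d_{lm}^2(\omega_l-\omega_m)^2}\lesssim1.\tag{2}$$

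*Proof:* See Appendix B.

A *codeword* is a vector with entries $a_{0,l}=\sqrt{K\vartheta_l/g}$, where
$$\omega\in\Omega,\qquad\vartheta_l\in(\omega_l+2\pi\mathbb Z)\cap[gpK/2,\ gpK].$$
Fix a codeword. We describe $a_k$ by $z_k=(\xi_k,\phi_k)$, where $\xi_{k,l}=g|a_{k,l}|^2/K-\vartheta_l$ and $\phi_{k,l}=\arg a_{k,l}$. Let $\kappa_{lm}=-2H_{lm}\sqrt{\vartheta_l\vartheta_m}/K$ for $0<d_{lm}\le R$, and $\kappa_{lm}=0$ otherwise. By Appendix A, these numbers are real and symmetric, and $|\kappa_{lm}|\le cp/d_{lm}^2$. Define
$$f_l(\phi)=\sum_m\kappa_{lm}\sin(\phi_m-\phi_l),\qquad\mathcal T(\xi,\phi)=\big(\xi+f(\phi+\omega+\xi),\ \phi+\omega+\xi\big).$$
One segment acts approximately as $\mathcal T$.

**Lemma 2.** For each $k<K$ and each $l$, the event
$$|n_{k+1,l}|\le\lambda/\sqrt K\quad\text{and}\quad\sum_{m:\,d_{lm}>R}d_{lm}^{-2}|a_{k,m}|\le x\tag{3}$$
has probability at least $1-K^{-6}$. Suppose that it occurs, and that $|\xi_{k,m}|\le t$ whenever $d_{lm}\le R$, where $x\le t\le\eta$. Then, with phases taken modulo $2\pi$,
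$$(z_{k+1}-\mathcal Tz_k)_l=(\nu_{k,l}+e,\ e'),\qquad \nu_{k,l}=\tfrac{2g}K\,\mathrm{Re}\big(N(a_k)_l^*\,n_{k+1,l}\big),$$
where $|e|\le c_0t/K$ and $|e'|\le c_0/K$ for a constant $c_0$.

*Proof:* See Appendix C.

The main step is that a smoothed maximum of the intensity errors on an arc is almost conserved by $\mathcal T$.

**Lemma 3.** For an arc $B$, let $S_B(\xi)=x\ln\sum_{l\in B}\cosh(\xi_l/x)$. There is a real function $\Lambda_B(\xi,\phi)$ that is $2\pi$-periodic in the phases and depends only on the samples within distance $6R$ of $B$. Where $|\xi_m|\le2\eta$ on those samples, it is smooth and satisfies
$$|\Lambda_B-S_B|\lesssim p,\quad\|\nabla_\phi\Lambda_B\|_1\lesssim p,\quad\|\nabla_\xi\Lambda_B\|_1\le2,\quad|\nabla^2_\xi\Lambda_B[h,h]|\le2\|h\|_\infty^2/x.\tag{4}$$
If $|\xi_m|\le\eta$ within distance $7R$ of $B$, then
$$|\Lambda_B(\mathcal Tz)-\Lambda_B(z)|\lesssim p^3.\tag{5}$$

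*Proof:* See Appendix D.

The noise moves $\xi$ by about $x$ over the whole fiber. The accumulated error $Kp^3$ in (5) is smaller than this when $p\ll K^{-2/5}$, which explains the exponent below.

**Theorem 1.** There are $c$ and $K_0$, depending only on $g$ and $\chi$, such that for all $K\ge K_0$, $L\ge1$ and $\rho\ge K\ln^2K$,
$$\mathcal C_K\ge\tfrac12\log\min\{\rho,K^{8/5}\}-c\sqrt{\log K}.$$
In particular, $\mathcal C_K\ge\frac45\log K-c\sqrt{\log K}$ for $\rho\ge K^{8/5}$.

*Proof:* Take $p=\min\{\rho/K^2,\ K^{-2/5}e^{-C\sqrt\lambda}\}$. If the constant $C$ is large enough, the term $\tilde O(Kp^3+p)$ that arises below is at most $x$. Every codeword satisfies $|a_{0,l}|^2\le pK^2\le\rho$. We claim that, for every codeword and every $l$,
$$\Pr\{|\xi_{K,l}|>\eta\}\le1/K.\tag{6}$$

Let $\eta_k=\eta\,e^{4c_0(k/K-1)}$ and $W_k=\{m:d_{lm}\le9R(K-k)\}$. For an arc $B$, consider the sums
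$$\sum_{i<k}\nabla_\xi\Lambda_B(\mathcal Tz_i)\cdot\nu_i,\tag{7}$$
with two modifications. Noise entries of modulus above $\lambda/\sqrt K$ are replaced by zero in $\nu_i$. The $i$th term is replaced by zero unless $|\xi_{i,m}|\le\eta$ within distance $7R$ of $B$. The modified sums form a martingale with increments at most $cx\lambda/\sqrt K$. By Azuma's inequality, they all stay below $x\lambda^2$, except with probability $Ke^{-\lambda^2/c}$.

Since $|W_0|\le19K^3$, the following event has probability at least $1-1/K$: this martingale bound holds for every arc meeting $W_0$, and (3) holds at all times for every sample in $W_0$. On this event, we show by induction that $|\xi_{k,m}|\le\eta_k$ for $m\in W_k$.

We have $\xi_0=0$. Assume the assertion before time $k$, and let $B$ meet $W_k$. All samples within distance $7R$ of $B$ lie in $W_{k-1}$. Thus the modifications of (7) have no effect, and Lemmas 2 and 3 apply at each time $i<k$. Taylor's formula gives
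$$\Lambda_B(z_{i+1})-\Lambda_B(z_i)\le\nabla_\xi\Lambda_B(\mathcal Tz_i)\cdot\nu_i+\frac{2c_0\eta_i}K+\frac{cx\lambda^2}K+\tilde O\Big(p^3+\frac pK\Big).$$
We sum over $i<k$, using $4c_0\eta_i/K\le\eta_{i+1}-\eta_i$ and $S_B(0)\le3x\lambda$. The result is
$$\max_{m\in B}|\xi_{k,m}|\le S_B(\xi_k)+x\ln2\le\eta_k/2+cx\lambda^2\le\eta_k.$$
This completes the induction and proves (6).

Now draw the codeword uniformly. Each $\vartheta_l$ has at most $K^2$ possible values, spaced at least $100\eta$ apart. By (6) and Fano's inequality, $H(a_{0,l}\mid a_K)\le c$. There are at least $|\Omega|(gpK/20)^L$ codewords, so
$$\frac1L I(a_0;a_K)\ge\ln(pK/x)-c\sqrt\lambda=\tfrac12\ln(pK^2)-c\sqrt\lambda.$$
Substituting the value of $p$ finishes the proof. ∎

The scheme obeys a peak-power constraint, and the receiver uses only the output intensities.

### B. Upper Bounds

Fix $\delta>1$ and let $K\le\rho\le K^\delta$. Constants may now depend on $\delta$. Consider any admissible input, and rewrite (1) as
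$$b_k=N(a_{k-1})+w_k,\qquad a_k=\mathsf Ub_k,$$
with independent $w_k\sim\mathcal{CN}(0,\mathsf I/K)$. Note that $\mathrm E\|b_k\|^2\le L(\rho+1)$.

Let $\zeta_k\in\mathbb C^L=\mathbb R^{2L}$ be the gradient of the log-density of $b_k$ given $a_0$, evaluated at $b_k$. Define
$$J_k=\mathrm E\|\zeta_k\|^2,\qquad r_{k,l}=|b_{k,l}|,\qquad s_{k,l}=\mathrm{Im}(b_{k,l}^*\zeta_{k,l}),$$
$$Q_k=(\lfloor r_{k,l}\rfloor)_l,\qquad\Theta_k=\sum_l\mathrm E\ln\max\{K,r_{k,l}\}.$$
Thus $J_k$ is a Fisher information, and $s_{k,l}$ is the derivative of the log-density with respect to the $l$th phase. The next lemma bounds these derivatives.

**Lemma 4.** We have $\sum_{k=2}^KJ_k\le cKL\lambda$. For $k\ge2$,
$$\sum_l\mathrm E\Big[\min\Big\{\frac{1+r_{k,l}}K,\sqrt K\Big\}^2s_{k,l}^2\Big]\le c(L+J_{k-1}+J_k).\tag{8}$$
If $t=\lfloor K/(\lambda\sqrt\rho)\rfloor\ge1$, $A=K/t$ and $k\ge t+2$, then
$$\sum_l\mathrm E\Big[\mathbf 1\{\langle Q_k\rangle_l\le A\}\Big(\frac{1+r_{k,l}}A\Big)^2s_{k,l}^2\Big]\le c\Big(L+J_k+J_{k-t}+\frac1t\sum_{i=k-t}^{k-1}J_i\Big).\tag{9}$$

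*Proof:* See Appendix E.

**Lemma 5.** Let $A_l\in[1,K]$ be functions of $Q_k$. Suppose that
$$J_k+\sum_l\mathrm E\big[\min\{1,(1+r_{k,l})/A_l\}^2s_{k,l}^2\big]=O(L\lambda^2).$$
Then
$$I(a_0;a_K)\le\sum_l\mathrm E\ln\max\{A_l,r_{k,l}\}-H(Q_k\mid a_0)+cL\ln\lambda.$$

*Proof:* See Appendix F.

The last lemma shows that one dispersion step turns random phases into random amplitudes.

**Lemma 6.** Let $\varepsilon>0$, and let $K$ be large depending also on $\varepsilon$. If $2\le k<K$ and $J_{k-1}+J_k=O(L\lambda^2)$, then
$$H(Q_{k+1}\mid a_0)\ge\Theta_k-(1+\varepsilon)L\lambda-\tfrac12\ln(1+\rho/K^2).$$

*Proof:* See Appendix G.

**Theorem 2.** Let $\delta>1$ and $\varepsilon>0$. There are $c$ and $K_0$, depending only on $g,\chi,\delta,\varepsilon$, such that for all $K\ge K_0$, $L\ge1$ and $K\le\rho\le K^\delta$,
$$\mathcal C_K\le\tfrac12\log\rho+c\log\log K,\tag{10}$$
$$\mathcal C_K\le(1+\varepsilon)\log K+\frac1{2L}\log\Big(1+\frac\rho{K^2}\Big).\tag{11}$$

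*Proof:* Let $t$ be as in Lemma 4. If $t=0$, choose $k\geq 3$ with $J_{k-1}+J_k\le cL\lambda$. By (8), Lemma 5 applies with $A_l=K$, and it gives
$$I(a_0;a_K)/L\le\tfrac12\ln(K^2+\rho+1)+c\ln\lambda.$$
Since $K<\lambda\sqrt\rho$, this proves (10).

If $t\ge1$, then $\lambda\sqrt\rho\le A\le2\lambda\sqrt\rho$. By averaging, there is a $k$ for which the right sides of (8) and (9) are at most $cL\lambda$. Apply Lemma 5 with $A_l=A$ when $\langle Q_k\rangle_l\le A$, and with $A_l=K$ otherwise. By Markov's inequality, the second case occurs on average for at most $cL\sqrt{\rho+1}/A\le cL/\lambda$ samples. Hence
$$\sum_l\mathrm E\ln\max\{A_l,r_{k,l}\}\le\tfrac L2\ln(A^2+\rho+1)+cL,$$
and (10) follows again.

For (11), note that $0\le\Theta_k\le cL\lambda$. The average of
$$(J_{k-1}+J_k+J_{k+1})/\lambda+\Theta_{k+1}-\Theta_k$$
over $3\le k<K$ is at most $cL$. So some $k$ satisfies both $\Theta_{k+1}\le\Theta_k+cL$ and $J_{k-1}+J_k+J_{k+1}\le cL\lambda^2$. Apply Lemma 5 at time $k+1$ with $A_l=K$, and then Lemma 6 with $\varepsilon/2$. ∎

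## IV. Example

Let $\rho=K^\delta$. The table lists the coefficient of $\log K$ in each bound as $K\to\infty$. For [4], we let the transmitter reduce its power to the most favorable value.

| $\delta$ | Lower bound [4], fixed $L$ | Theorem 1, any $L$ | Theorem 2, $L\to\infty$ | Upper bound [2] |
|---|---|---|---|---|
| $3/2$ | $3/4$ | $3/4$ | $3/4$ | $3/2$ |
| $8/5$ | $3/4$ | $4/5$ | $4/5$ | $8/5$ |
| $2$ | $3/4$ | $4/5$ | $1$ | $2$ |
| $5$ | $3/4$ | $4/5$ | $1$ | $5$ |

The coefficient in the closed-form bound of [1] is at most $1/2$. By Theorem 1 and (10),
$$\mathcal C_K=\tfrac12\log\rho+O(\sqrt{\log\rho})\qquad\text{for }K\ln^2K\le\rho\le K^{8/5},$$
uniformly in $L$. These statements are asymptotic. We have not optimized the constants, and we claim no numerical gain at the values of $K$ simulated in [1].

## V. Conclusion

For a fixed link and a large number of segments, the SSF channel supports $(\frac45-o(1))\log K$ bits per sample at every block length, provided $\rho\ge K^{8/5}$. For long blocks and SNR polynomial in $K$, it supports at most $(1+o(1))\log K$. We have not determined the exact long-block coefficient for $\rho=K^\delta$ with $\delta>8/5$. It lies between $4/5$ and $\min\{1,\delta/2\}$.

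## Appendix A: Preliminaries

### A.I. The Dispersion Matrix

The Fourier series of $y^2$ on $[-\pi,\pi]$ gives $H_{lm}=\chi\sum_{n\equiv l-m\ (\mathrm{mod}\ L)}h_n$, where $h_0=\pi^2/3$ and $h_n=2(-1)^n/n^2$ otherwise. Thus $\mathsf H$ is real and symmetric. Summing the series for $d=d_{lm}\ge1$ gives
$$|H_{lm}|=\frac{2\pi^2|\chi|}{L^2\sin^2(\pi d/L)}\times\begin{cases}1,&L\text{ even},\\ \cos(\pi d/L),&L\text{ odd}.\end{cases}\tag{12}$$
Since $\sum_m(1+d_{lm})^{-2}(1+d_{mn})^{-2}\le c(1+d_{ln})^{-2}$, the exponential series yields
$$|H_{lm}|+K|(\mathsf U^{\pm1}-\mathsf I)_{lm}|+K^2|(\mathsf U-\mathsf I-j\mathsf H/K)_{lm}|\le c(1+d_{lm})^{-2}.\tag{13}$$
Consequently,
$$|(\mathsf U^{\pm1}y-y)_l|\le c\langle y\rangle_l/K,\qquad\langle\mathsf U^{\pm1}y\rangle_l\le(1+c/K)\langle y\rangle_l.\tag{14}$$

### A.II. Known Results

The constants in the following statements are universal.

*Behrend's theorem* [9]: The set $\{1,\dots,q\}$ has a subset of size at least $qe^{-c\sqrt{\ln q}}$ with no three distinct elements in arithmetic progression.

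*De Bruijn's identity* [17]: If $G$ is a standard real Gaussian vector independent of a square-integrable $Y$, then $\frac{d}{dt}h(Y+\sqrt tG)=\frac12J(Y+\sqrt tG)$ for $t>0$. The Fisher information on the right is nonincreasing in $t$.

*Logarithmic Sobolev inequality* (see [16]): Let $\mu$ be a product of log-concave probability measures on intervals of lengths $\ell_i$. If $\mu'$ has a smooth positive density $F$ relative to $\mu$, then
$$D(\mu'\|\mu)\le c\sum_i\ell_i^2\,\mathrm E_{\mu'}(\partial_i\ln F)^2.\tag{15}$$
This is the diameter bound in one dimension, followed by tensorization.

*The Favorov–Ullrich inequality* [15]: If $Y=y_0+\sum_iy_ie^{j\beta_i}$ with independent uniform phases $\beta_i$, then
$$\mathrm E\ln|Y|\ge\tfrac12\ln\mathrm E|Y|^2-c.\tag{16}$$
The constant term is permitted by rotation invariance.

## Appendix B: Proof of Lemma 1

Apply Behrend's theorem with $q=\lfloor1/(100\eta)\rfloor$. We obtain integers $0<y_1<\dots<y_{3M}\le q$ with no three in progression, where $1/x\lesssim M$. We take $\omega_l=100\eta\,y_{i_l}$ for indices $i_l$ to be chosen. Property 1 holds for every choice.

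Color the arcs with three colors so that distinct adjacent arcs differ, and reserve $M$ indices for each color. Distinct arcs of the same color are more than $R$ apart, which gives property 2.

Let $D=\lfloor M/(8\lambda)\rfloor$. Choose the indices one at a time, subject to
$$(1+|i_l-i_m|)\,d_{lm}>D\qquad(l\ne m).\tag{17}$$
Earlier choices exclude at most $\sum_{d\le D}4D/d\le4D\lambda\le M/2$ indices. Hence $|\Omega|\ge(M/2)^L$.

Samples with the same index are more than $D$ apart, so the first sum in (2) is at most $c/D^2\lesssim p$.

For the second sum, let $X$ and $Y$ be powers of two. Consider the samples $m$ with $X\le d_{lm}<2X$ and $Y\le|i_l-i_m|<2Y$. By (17), there are none unless $4XY>D$, and any two are more than $D/(4Y)$ apart. Their number is therefore at most $1+16XY/D\le20XY/D$. Since $|\omega_l-\omega_m|\ge\eta Y$, they contribute at most $20/(\eta^2DXY)$. Summing over $X>D/(4Y)$ and over the $O(\lambda)$ values of $Y$ gives $c\lambda/(\eta D)^2\lesssim1$. ∎

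## Appendix C: Proof of Lemma 2

The first condition in (3) fails with probability $e^{-\lambda^2}$. For the second, let $m_k$ be the largest $L^7$ norm of an entry of $a_k$. By (13), $m_k\le(1+c/K)m_{k-1}+c/\sqrt K$, so $m_k\le c(Kx+\sqrt K)\le cKx$. The sum in (3) thus has $L^7$ norm at most $cKx/R=cx/K$. It exceeds $x$ with probability at most $cK^{-7}$.

Under the remaining hypotheses, put $y=N(a_k)$. For $d_{lm}\le R$, the modulus $|y_m|$ is within a constant factor of $Kx$. By (13) and (3),
$$a_{k+1,l}=y_l+\frac jK\sum_{m:\,d_{lm}\le R}H_{lm}y_m+n_{k+1,l}+O(x/K).$$
Since $\lambda/\sqrt K\le x$, we have $a_{k+1,l}-y_l=O(x)$. The phases of these two numbers therefore differ by $O(1/K)$. Taking squared moduli and writing $\phi^+=\phi_k+\omega+\xi_k$, we get
$$\xi_{k+1,l}-\xi_{k,l}=-\frac2K\sum_{m:\,d_{lm}\le R}H_{lm}\sqrt{(\vartheta_l+\xi_{k,l})(\vartheta_m+\xi_{k,m})}\,\sin(\phi^+_m-\phi^+_l)+\nu_{k,l}+O(p/K).$$
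Replacing the square root by $\sqrt{\vartheta_l\vartheta_m}$ costs $O(t/K)$. Since $p\le t$, the lemma follows. ∎

## Appendix D: Proof of Lemma 3

We first assume that the bounds on $\xi$ hold at all samples, and we localize at the end. We use the norm $\|(\xi,\phi)\|=\max\{\|\xi\|_\infty,\eta\|\phi\|_\infty\}$ and the convex complex domains
$$\mathcal D(s)=\{\|\xi\|_\infty\le s\eta,\ \|\mathrm{Im}\,\phi\|_\infty\le s\},\qquad s\le10.$$
Recall that $\eta^2=p\lambda^6$.

Split $f=f^{\rm r}+f^{\rm n}$ into the terms with $m\sim l$ and those with $m\not\sim l$. By (2),
$$\sum_{m\sim l}|\kappa_{lm}|\lesssim p^2,\qquad\sum_{m\not\sim l}\frac{|\kappa_{lm}|}{(\omega_l-\omega_m)^2}\lesssim p.\tag{18}$$

Write $\theta=\omega+\xi$ and $\mathcal T_0(\xi,\phi)=(\xi,\phi+\theta)$. For integer vectors $\alpha$, define a linear operator by
$$\mathcal A\big[C(\xi)\sin(\alpha\cdot\phi)\big]=-C(\xi)\,\frac{\cos(\alpha\cdot\phi+\alpha\cdot\theta/2)}{2\sin(\alpha\cdot\theta/2)}.$$
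It satisfies
$$(\mathcal AF)\circ\mathcal T_0-\mathcal AF=F\circ\mathcal T_0.\tag{19}$$
We need only the harmonics $\phi_n-\phi_{n'}$ and $\phi_n+\phi_{n'}-2\phi_o$. For these, $\alpha\cdot\omega\ne0$ implies $100\eta\le|\alpha\cdot\omega|\le2$. In that case $|\sin(\alpha\cdot\theta/2)|\ge|\alpha\cdot\omega|/c$ on $\mathcal D(10)$.

### D.I. Removing the First-Order Nonresonant Terms

Let
$$u=\mathcal Af^{\rm n},\qquad v_l=-\sum_{m\not\sim l}\frac{\kappa_{lm}\sin(\phi_m-\phi_l)}{4\sin^2((\theta_m-\theta_l)/2)},$$
so that $u=v\circ\mathcal T_0-v$. By (18), $u$ and $v$ are $\tilde O(p)$ on $\mathcal D(10)$. The absolute row sums of $\partial_\xi u$, $\eta\,\partial_\xi v$, $\partial_\phi u$ and $\partial_\phi v$ are also $\tilde O(p)$. Thus the map $(u,v)$ has Lipschitz constant $\tilde O(\sqrt p)$, and Lipschitz constant $\tilde O(p)$ in $\xi$ alone.

Put $\Xi=\mathrm{id}+(u,v)$. By the contraction principle, $\Xi$ has a $2$-Lipschitz inverse on $\mathcal D(8)$, which maps real points to real points.

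Let $z$ be real with $\|\xi\|_\infty\le\eta$. Set $\tilde z=(\tilde\xi,\tilde\phi)=\Xi^{-1}z$ and $\hat z=(\tilde\xi,\hat\phi)=\mathcal T_0\tilde z$. Identity (19) and the relation $u=v\circ\mathcal T_0-v$ give exactly
$$\mathcal Tz=\Xi\hat z+(F(\hat z),0),\qquad F=f(\phi+v)-f^{\rm n}(\phi).$$
Here $F=\tilde O(p^2)$. The Lipschitz bound in $\xi$ shows that $\Xi(\hat z+(F(\hat z),0))=\mathcal Tz+\tilde O(p^3)$. Therefore
$$\tilde z':=\Xi^{-1}\mathcal Tz=\hat z+(F(\hat z),0)+\tilde O(p^3).\tag{20}$$

### D.II. Removing the Second-Order Terms

By Taylor's formula and (18),
$$F_l=f_l^{\rm r}+\sum_{m\not\sim l}\kappa_{lm}\cos(\phi_m-\phi_l)(v_m-v_l)+\tilde O(p^3).$$
Insert the definition of $v$. Each product involves a sample $o$ and two samples $n,n'\not\sim o$, with $l$ among the three. It is a combination of
$$\sin(\phi_n+\phi_{n'}-2\phi_o)\quad\text{and}\quad\sin(\phi_n-\phi_{n'}),$$
with coefficients bounded by
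$$cp^2\,d_{on}^{-2}\,d_{on'}^{-2}\,(\omega_o-\omega_n)^{-2}.\tag{21}$$
For fixed $l$, these bounds sum to $\tilde O(p^2)$.

The first harmonic has $\alpha\cdot\omega\ne0$ by property 1 of Lemma 1. The second has $\alpha\cdot\omega\neq0$ if $n\not\sim n'$, and it vanishes if $n=n'$. In the remaining case $n\sim n'$ and $n\ne n'$. Then $d_{nn'}^2\le2d_{on}^2+2d_{on'}^2$ bounds (21) by
$$\frac{cp^2}{d_{nn'}^2}\left(\frac1{d_{on}^2(\omega_o-\omega_n)^2}+\frac1{d_{on'}^2(\omega_o-\omega_{n'})^2}\right).$$
Fix any one of $o,n,n'$ and sum over the other two. By (2), the result is $\tilde O(p^3)$.

Hence $F=f^{\rm r}+F^{(2)}+\tilde O(p^3)$, where $F^{(2)}$ contains only harmonics with $\alpha\cdot\omega\ne0$. The function $\psi=\mathcal AF^{(2)}$ is $\tilde O(p^2/\eta)$ on $\mathcal D(10)$. By Cauchy's estimate, its Lipschitz constant on $\mathcal D(9)$ is $\tilde O(p)$.

Set $y=\tilde\xi-\psi(\tilde z)$ and $y'=\tilde\xi'-\psi(\tilde z')$. By (19) and (20),
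$$\psi(\tilde z')=\psi(\hat z)+\tilde O(p^3)=\psi(\tilde z)+F^{(2)}(\hat z)+\tilde O(p^3).$$
Let $(y,\check\phi)=\mathcal T_0(y,\tilde\phi)$. Since $\hat\phi-\check\phi=\psi(\tilde z)=\tilde O(p^2/\eta)$, we conclude that
$$y'=y+f^{\rm r}(\check\phi)+\tilde O(p^3),\qquad\|(y',\tilde\phi')-(y,\check\phi)\|\lesssim p^2.\tag{22}$$

### D.III. The Resonant Terms

Write $S=S_B$. By property 2 of Lemma 1 and the symmetry of $\kappa$,
$$\nabla S(y)\cdot f^{\rm r}(\phi)=\frac12\sum_{l,m\in B,\ l\sim m}\kappa_{lm}\,\frac{\sinh(y_l/x)-\sinh(y_m/x)}{\sum_{n\in B}\cosh(y_n/x)}\,\sin(\phi_m-\phi_l).$$
Let $G=\mathcal A[\nabla S\cdot f^{\rm r}]$. Its divisors $\sin((y_m-y_l)/2)$ can vanish, but the numerators vanish with them. Indeed, for $\|\mathrm{Im}\,y\|_\infty\le x$ and $C_l=\cosh(\mathrm{Re}\,y_l/x)$,
$$|\sinh(y_l/x)-\sinh(y_m/x)|\le\frac{|y_l-y_m|}x(C_l+C_m),\qquad\mathrm{Re}\sum_{n\in B}\cosh(y_n/x)\ge\cos(1)\sum_{n\in B}C_n.$$
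On this part of $\mathcal D(10)$, the functions $S$ and $G$ are therefore holomorphic, and $\|\nabla S\|_1\le c$. Moreover, $G=\tilde O(p^2/x)$ there by (18). Cauchy's estimate gives $G$ the Lipschitz constant $\tilde O(p^2/x^2)=\tilde O(p)$ on the real points of $\mathcal D(9)$.

From (19) and (22),
$$G(y',\tilde\phi')-G(y,\tilde\phi)=\nabla S(y)\cdot f^{\rm r}(\check\phi)+\tilde O(p^3).$$
At real points, $\|\nabla S\|_1\le1$ and $|\nabla^2S[h,h]|\le\|h\|_\infty^2/x$. Hence
$$S(y')-S(y)=\nabla S(y)\cdot f^{\rm r}(\check\phi)+\tilde O(p^3).$$
Subtracting, we see that the function $z\mapsto S(y)-G(y,\tilde\phi)$ satisfies (5).

### D.IV. Localization

Define $\Lambda_B$ by the same formula, with $\Xi^{-1}z$ replaced by the fourth iterate of $z^{(i+1)}=z-(u,v)(z^{(i)})$, $z^{(0)}=z$. This changes $\tilde z$ by $\tilde O(p\cdot(\sqrt p)^4)=\tilde O(p^3)$, so (5) still holds.

The iterate has range $4R$, and $\psi$ has range $2R$. Thus $\Lambda_B$ involves only the samples within $6R$ of $B$, and $\Lambda_B\circ\mathcal T$ only those within $7R$. The other entries of $\xi$ may be set to zero, so the local hypotheses suffice.

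Finally, on $\mathcal D(3)\cap\{\|\mathrm{Im}\,\xi\|_\infty\le x/2\}$ we have $y=\xi+\tilde O(p)$. There, $\Lambda_B-S(\xi)$ is holomorphic and $\tilde O(p)$. Cauchy's estimates and $p/x\le K^{-1/5}$ give (4). ∎

## Appendix E: Proof of Lemma 4

The maps $N$ and $\mathsf U$ preserve volume. De Bruijn's identity therefore gives $h(b_k\mid a_0)-h(b_{k-1}\mid a_0)\ge J_k/(4K)$ for $k\geq2$. Also, $h(b_1\mid a_0)=L\ln(\pi e/K)$ and $h(b_K\mid a_0)\le L\ln(\pi e(\rho+1))$. This proves the first assertion.

Given $a_0$, the density of $b_i$ is smooth and positive, and $\zeta_i=-2K\,\mathrm E[w_i\mid a_0,b_i]$. In particular, $\mathrm E|\zeta_{i,m}|^4\le cK^2$. Fix $l$ and put
$$\Gamma_i=b_{i,l}^*\zeta_{i,l},\qquad\Gamma_i'=a_{i,l}^*(\mathsf U\zeta_i)_l.$$
We claim that, for $i\ge2$,
$$\Gamma_i=\mathrm E\Big[\Gamma'_{i-1}-\frac{2g}K|a_{i-1,l}|^2\,\mathrm{Im}\,\Gamma'_{i-1}+2-2K|w_{i,l}|^2\ \Big|\ a_0,b_i\Big].\tag{23}$$

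To see this, write $a,w,b$ for $a_{i-1,l},w_{i,l},b_{i,l}$. The vector field $(\dot a,\dot w)=(ja,jw)$ has divergence zero, preserves the noise density, and induces $\dot b=jb$. The field $(\dot a,\dot w)=((1-2jg|a|^2/K)a,\ w)$ has divergence $4$ and induces $\dot b=b$, which has divergence $2$. For each field, differentiate a test function of $b_i$ and integrate by parts, once in $(a_{i-1},w_i)$ and once in $b_i$. The first field gives the imaginary part of (23), and the second gives the real part.

Below, $r=r_{k,l}$, $s=s_{k,l}$, and $\hat{\mathrm E}$ is expectation given $(a_0,b_k)$.

### E.I. Proof of (8)

If $r<1$, then $|s|\le|\zeta_{k,l}|$. Suppose $r\ge1$, and take $i=k$ in (23). Put $\zeta'=(\mathsf U\zeta_{k-1})_l$. We have
$$s=\hat{\mathrm E}\,\mathrm{Im}\,\Gamma'_{k-1},\qquad|a|\le r(1+|w|),\qquad\big||a|^2-r^2\big|\le r|w|(2+|w|).$$
The real part of (23) then gives
$$|s|\le\frac{cK}r\,\hat{\mathrm E}\big[|\zeta_{k,l}|+(1+|w|)|\zeta'|+1+K|w|^2\big]+c\,\hat{\mathrm E}\big[|w|(1+|w|)^2|\zeta'|\big].$$
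Since $w$ is independent of $\zeta'$, the last term has second moment at most $c\,\mathrm E|\zeta'|^2/K$. Multiply by the weight in (8), square, and sum over $l$.

### E.II. Proof of (9)

Let $W=\sum_{i=k-t+1}^k\langle w_i\rangle_l$ and
$$Y=(1+W)^3\Big(\langle\zeta_k\rangle_l+\langle\zeta_{k-t}\rangle_l+\frac1t\sum_{i=k-t}^{k-1}\langle\zeta_i\rangle_l\Big)+\frac1{\sqrt t}\Big|\sum_{i=k-t+1}^k(2-2K|w_{i,l}|^2)\Big|.$$
Since $t\le\sqrt K/\lambda$, the $L^q$ norm of $W$ is at most $c\sqrt q/\lambda$ for all $q\geq1$. Hence $\Pr\{W>1\}\le e^{-\lambda^2/c}$. Hölder's inequality and the fourth-moment bound give
$$\mathrm E[(1+W)^6\langle\zeta_i\rangle_l^2]\le c\,\mathrm E\langle\zeta_i\rangle_l^2+1.$$
The last term of $Y$ has second moment $4$. So $\sum_l\mathrm EY^2$ is bounded by the right side of (9). It remains to show that $(1+r)|s|/A\le c\,\hat{\mathrm E}Y$ when $\langle Q_k\rangle_l\le A$.

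For $r<\sqrt A$, this follows from $|s|\le r|\zeta_{k,l}|$. Otherwise $\sqrt t\le\sqrt A\le r\le\langle b_k\rangle_l\le2A$. Running the channel backward and using (14) and $tA=K$, we find, for $k-t\le i<k$,
$$\langle b_i\rangle_l\le cA(1+W),\qquad\big||a_{i,l}|-r\big|+\big||b_{i,l}|-r\big|\le c(1+W).$$
With sums taken over this range of $i$, it follows that
$$\sum_i|\Gamma_i'-\Gamma_i|\le\frac cK\sum_i\langle b_i\rangle_l\langle\zeta_i\rangle_l\le cY,\qquad\frac1t\sum_i\big||a_{i,l}|^2-r^2\big|\,|\Gamma_i'|\le cr^2Y.$$

By the Markov property, for $i\le k$ we may apply $\hat{\mathrm E}$ to (23) and drop the inner conditioning. Telescoping the imaginary parts gives $\hat{\mathrm E}\,\mathrm{Im}\,\Gamma_i'=s+O(\hat{\mathrm E}Y)$ for $k-t\le i<k$. Telescoping the real parts gives
$$\frac{2g}K\sum_{i=k-t}^{k-1}\hat{\mathrm E}\big[|a_{i,l}|^2\,\mathrm{Im}\,\Gamma_i'\big]=O(r\,\hat{\mathrm E}Y).$$
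Together these estimates yield $r^2|s|/A\le c(r+r^2/A)\hat{\mathrm E}Y\le cr\,\hat{\mathrm E}Y$. ∎

## Appendix F: Proof of Lemma 5

Let $n=\lceil\lambda\rceil$. Given $Q_k$, divide the $l$th radial interval into $n$ equal parts. Divide the $l$th phase circle into $n\lceil A_l/(Q_{k,l}+1)\rceil$ equal parts. Let $\Pi$ be the product cell containing $b_k$.

In polar coordinates, the normalized Lebesgue measure $\mu_\Pi$ on a cell is a product of log-concave measures. By (15) and the hypothesis,
$$I(a_0;b_k\mid\Pi)\le\mathrm E\,D(P_{b_k\mid a_0,\Pi}\,\|\,\mu_\Pi)\le cL.$$
Therefore
$$I(a_0;a_K)\le I(a_0;b_k)\le H(\Pi)-H(Q_k\mid a_0)+cL.$$
Comparison with the distribution proportional to $(i+1)^{-1-1/n}$ on the nonnegative integers gives
$$H(Q_{k,l})\le(1+1/n)\,\mathrm E\ln(Q_{k,l}+1)+\ln(1+n).$$
Moreover, $\sum_l\mathrm E\ln(Q_{k,l}+1)\le cL\lambda$ and $(Q_{k,l}+1)\lceil A_l/(Q_{k,l}+1)\rceil\le3\max\{A_l,r_{k,l}\}$. Counting the cells for each value of $Q_k$, we obtain
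$$H(\Pi)\le\sum_l\mathrm E\ln\max\{A_l,r_{k,l}\}+cL\ln\lambda.\qquad∎$$

## Appendix G: Proof of Lemma 6

Write $b=b_k$, $a=\mathsf Ub$, $r_l=|b_l|$ and $\beta_l=\arg b_l$. Let $\mathcal L=\{l:r_l\ge K\lambda^2\}$. By (8),
$$\mathrm E\sum_{l\in\mathcal L}s_{k,l}^2\le cL/\lambda^2.\tag{24}$$

We use integers $\ell,n\ge2$ and a number $0<\sigma<1/4$, to be chosen independently of $K$ and $L$. The constants $c$ do not depend on them.

Divide the samples into consecutive *groups* of between $\ell$ and $2\ell$ samples. Divide the groups into consecutive *sections* of between $n$ and $2n$ groups. Use a single group, or a single section, if there are too few to divide. The *leader* of a group is its first sample of largest modulus. Let $V$ be $\mathcal L$ with the leaders removed.

For $l,m\in V$, define
$$F_l=\sum_{i\ne l}U_{li}b_i,\qquad\varrho_l=r_l+K|F_l|,\qquad M_{lm}=\frac{K\,\mathrm{Im}(a_l^*U_{lm}b_m)}{\varrho_lr_m}=-\frac K{2\varrho_lr_m}\frac{\partial|a_l|^2}{\partial\beta_m}.$$
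We have $|a_l|\le\varrho_l$ and $\mathrm{Im}(a_l^*U_{ll}b_l)=\mathrm{Im}(F_l^*U_{ll}b_l)$. So (13) gives $|M_{lm}|\le c(1+d_{lm})^{-2}$, and every submatrix of $\mathsf M$ has norm at most $c$.

### G.I. Few Singular Values Are Small

Fix a section $B$ and put $W=V\cap B$. Condition on $a_0$, on all moduli, and on the phases outside $\mathcal L\cap B$. Let $\mathrm E_0$ denote expectation when the remaining phases are independent and uniform. For $l\in W$, put $Y_l=\sum_{m\notin W}U_{lm}b_m$.

Multiply all $b_m$, $m\in W$, by a common unimodular number $z$. Then $z^{|W|}\det[\mathrm{Im}(a_l^*U_{lm}b_m)]_{l,m\in W}$ is a polynomial in $z$. Its coefficient of highest possible degree is
$$(2j)^{-|W|}\det(\mathsf U_{WW})\prod_{l\in W}Y_l^*b_l.$$
Jensen's formula and $\|\mathsf U-\mathsf I\|\le1/2$ give
$$\mathrm E_0\ln|\det\mathsf M_{WW}|\ge\sum_{l\in W}\mathrm E_0\ln\frac{K|Y_l|}{\varrho_l}-|W|\ln4.\tag{25}$$

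By (12), $|H_{lm}|$ is comparable to $d^{-2}$ for even $L$ and to $(1-2d/L)d^{-2}$ for odd $L$, where $d=d_{lm}\geq1$. In both cases it is at least $d^{-3}/c$. By (13), $K|U_{lm}|$ is comparable to $|H_{lm}|$ for distinct samples of a section, once $K$ is large in terms of $n\ell$.

Let $h(m)$ be the leader of the group of $m$. For distinct $l,m\in W$, it follows that
$$|U_{lm}b_m|\le c\ell^3|U_{l,h(m)}b_{h(m)}|,\qquad r_l\le c\ell^3K|U_{l,h(l)}b_{h(l)}|.$$
These leaders lie in $(\mathcal L\cap B)\setminus W$, so they enter $Y_l$ with independent uniform phases. Hence $\mathrm E_0\varrho_l^2\le c\ell^7K^2\,\mathrm E_0|Y_l|^2$. By (16) and Jensen's inequality, the right side of (25) is at least $-c|W|\ln\ell$.

Let $\nu_B$ count the singular values of $\mathsf M_{WW}$ below $2\sigma$. Since all its singular values are at most $c$,
$$\mathrm E_0\nu_B\le\frac{c|W|\ln\ell}{\ln(1/(2\sigma))}.$$

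Let $D_B$ be the divergence of the true conditional law of the phases in $\mathcal L\cap B$ from the uniform law. By (15) and (24), $\sum_B\mathrm ED_B\le cL/\lambda^2$. Since $\nu_B\le4n\ell$, Pinsker's inequality and Cauchy–Schwarz show that passing to the true law adds at most $cn\ell L/\lambda$ to $\sum_B\mathrm E\nu_B$.

The entries of $\mathsf M$ joining different sections have total square at most $c(L/n)\sum_dd\cdot d^{-4}\le cL/n$. The matrix they form thus has at most $cL/(n\sigma^2)$ singular values above $\sigma$. By Weyl's inequality, the number $\nu$ of singular values of $\mathsf M$ below $\sigma$ satisfies
$$\frac{\mathrm E\nu}L\le c\Big(\frac{\ln\ell}{\ln(1/(2\sigma))}+\frac1{n\sigma^2}+\frac{n\ell}\lambda\Big).$$

By the Cauchy–Binet formula, there are $\mathcal I,\mathcal J\subset V$ of size $|V|-\nu$ with $|\det\mathsf M_{\mathcal{IJ}}|\ge(\sigma/2)^L$. Select such a pair by a fixed rule. There are at most $1+L/\ell$ leaders. Choosing $\ell$ large, then $\sigma$ small, then $n$ large, and finally $K$ large, we obtain
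$$\mathrm E|\mathcal L\setminus\mathcal J|\le1+\varepsilon L/\delta.\tag{26}$$

### G.II. From the Determinant to Entropy

Let $\mathcal G$ consist of $a_0$, all moduli of $b$, and the phases outside $\mathcal L$. Put $q_l=\lfloor|a_l|\rfloor$ and $\Psi=(\mathcal I,\mathcal J,q)$. Fix $\mathcal G$ and a value of $\Psi$. We bound the measure of the set of phase vectors $\beta_{\mathcal L}$ that produce this value.

Fix also the phases outside $\mathcal J$, and consider the map
$$\beta_{\mathcal J}\mapsto\big(|a_l|^2/(q_l+1)\big)_{l\in\mathcal I}$$
on that set. Its image lies in a cube of side $2$. Since $2\varrho_l\ge q_l+1$, its Jacobian has modulus at least $(\sigma/2)^L\prod_{m\in\mathcal J}(r_m/K)$.

The preimages of a point are nondegenerate solutions of $2|\mathcal J|$ quadratic equations in the cosines and sines of the phases. By Bézout's theorem there are at most $4^L$ of them. The area formula now bounds the uniform measure of the set by $(c/\sigma)^L\prod_{m\in\mathcal J}(K/r_m)$.

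By (15) and (24), the law of $\beta_{\mathcal L}$ given $\mathcal G$ has mean divergence at most $cL$ from the uniform law. Therefore
$$H(\Psi\mid\mathcal G)=I(\Psi;\beta_{\mathcal L}\mid\mathcal G)\ge\mathrm E\sum_{m\in\mathcal J}\ln\frac{r_m}K-L\ln\frac c\sigma.$$
The pair $(\mathcal I,\mathcal J)$ has entropy at most $L\ln4$. Also $|Q_{k+1,l}-q_l|\le1+|w_{k+1,l}|$, so $Q_{k+1}-q$ has entropy at most $cL$. Hence
$$H(Q_{k+1}\mid a_0)\ge\mathrm E\sum_{m\in\mathcal J}\ln\frac{r_m}K-L\ln\frac c\sigma.\tag{27}$$

Let $\mu=1+\rho/K^2$. Each sample outside $\mathcal L$ contributes at most $2\ln\lambda$ to $\Theta_k-L\lambda$. For the samples in $\mathcal L\setminus\mathcal J$, we use $\ln(r_l^2/K^2)\le\ln\mu+r_l^2/(K^2\mu)$. With (26) and $\sum_l\mathrm Er_l^2\le LK^2\mu$, this gives
$$\Theta_k-L\lambda\le\mathrm E\sum_{m\in\mathcal J}\ln\frac{r_m}K+\frac12\Big(1+\frac{\varepsilon L}\delta\Big)\ln\mu+\frac L2+2L\ln\lambda.$$
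Since $\ln\mu\le\delta\lambda$, combining this with (27) proves the lemma for large $K$. ∎
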